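# Semi-discrete partial optimal transport under contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic cost of partial optimal transport from the Lebesgue measure of $\mathbb R^d$ to a finite measure, typically a sum of Dirac masses. This cost serves as a congestion penalty in particle methods, and we ask whether it must increase when all the particles are brought closer to one another. We prove that it does in dimension $d\le4$. In every higher dimension, we prove that a contraction divides it by at most $3-8/d$, whatever the number of particles and their masses. The proof thickens the source along $d-4$ auxiliary dimensions, then removes the effect of the thickening by averaging over the levels of the pressure. The same constants hold for regularized costs. Finally, we deduce an approximate Kneser–Poulsen inequality with constants independent of the dimension, and we show that exact monotonicity for $d\ge5$ is equivalent to a case of the Kneser–Poulsen conjecture.

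## 1. Introduction

Partial optimal transport, introduced by Caffarelli and McCann [8] and developed by Figalli [12], compares measures of unequal mass by leaving some of the mass unmatched. When the source is the Lebesgue measure and the target is matched entirely, the cost is the Wasserstein distance from the target to the set of densities bounded by one. The projection onto this set was studied in [11].

Recently, Cances and Leclerc [9] treated the semi-discrete problem on the line by *thickening* the source along a second dimension, the Dirac masses staying on the axis. They showed that this amounts to adding a cubic penalty to the original problem, and that it makes the dual functional smoother. We use the same construction, with many auxiliary dimensions, to find out how the cost depends on the distances between the Dirac masses.

### 1.1. Partial transport as a measure of congestion

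In macroscopic models of crowd motion, the density is not allowed to exceed one [16]. A sum of Dirac masses never meets this constraint, so Leclerc, Mérigot, Santambrogio and Stra [15] penalize its partial transport cost to the Lebesgue measure instead. This is one of the motivations given in [9]. It suggests the following question, which we have not found in the literature.

*If the particles keep their masses and no distance between two of them increases, can the penalty decrease?*

For two unit masses at distance $\delta$ on the line, the squared cost is $\frac16+\frac12(1-\delta)_+^2$, and the answer is no. In general the cost is not a sum over pairs. A contraction may fold the configuration and move a particle from the inside of a congested cluster to its boundary. There is then no evident way of turning a transport plan for the contracted particles into one for the original particles.

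### 1.2. Contractions and unions of balls

The closest classical problem is the conjecture of Poulsen [19] and Kneser [14] that the volume of a union of balls does not increase when the centers are contracted. For equal radii, Kneser obtained the inequality up to a factor $3^d$. Csikós [10] proved it for contractions realized by a continuous contracting motion, and Bezdek and Connelly [7] proved it in the plane by moving the centers in $\mathbb R^4$. In dimension $d\ge3$ it was established in 2026 for $d+4$ balls [22] and for $d+5$ balls [5].

Aishwarya and Li have studied an analogue for the heat flow. They show that contracting a measure lowers the Rényi entropies of its Gaussian convolutions [1]. They also show that it raises all convex internal energies of these convolutions when $d\le2$, and a class of energies which shrinks with the dimension when $d\ge3$ [2]. These works do not consider transport costs.

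### 1.3. Precise setting

For a finite positive measure $\mu$ on $\mathbb R^d$ with finite second moment, let

$$
\mathcal T(\mu)=\inf\Big\{W_2(\sigma,\mu)\ :\ 0\le\sigma\le1,\ \int_{\mathbb R^d}\sigma=\mu(\mathbb R^d)\Big\}.\tag{1.1}
$$

Here $W_2$ is the quadratic Wasserstein distance between measures of equal mass, and absolutely continuous measures are identified with their densities. This is the cost $\mathcal T_\ge(\rho,\mu)$ of [9], with $\rho$ the Lebesgue measure. Our main result is the following.

**Theorem 1.** *For every such measure $\mu$ and every $1$-Lipschitz map $g:\operatorname{spt}\mu\to\mathbb R^d$,*

$$
\mathcal T(\mu)\le\kappa_d\,\mathcal T(g_\#\mu),\qquad
\kappa_d=\begin{cases}1&\text{if }d\le4,\\[2pt] 3-\dfrac8d&\text{if }d\ge5.\end{cases}\tag{1.2}
$$

The same inequality holds, for discrete targets, for the cost regularized by any non-negative internal energy, including the cubic one of [9] (Theorem 13). Another consequence is that, in every dimension and for every contraction $y_i\mapsto y_i'$ of finitely many points,

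$$
\Big|\bigcup_i B(y_i',r/5)\Big|\le\frac{25}{16}\,\Big|\bigcup_i B(y_i,r)\Big|,\tag{1.3}
$$

see Corollary 16.

We do not prove that the constant can be taken equal to one for $d\ge5$, and we do not claim that $3-8/d$ is sharp. By Proposition 15, constant one in dimension $d$ is equivalent to the Kneser–Poulsen inequality in $\mathbb R^{d+2}$, with arbitrary radii, for centers lying in $\mathbb R^d$. To our knowledge this is open for $d\ge5$.

The proof starts from the observation that, after thickening along $k$ dimensions, the nonlinear part of the dual functional is the volume of a union of balls in $\mathbb R^{d+k+2}$. The theorem of Bezdek and Connelly applies to this volume as soon as $k\ge d-4$. For $d\le4$ we can take $k=0$, and the result follows by duality.

For $d\ge5$, this argument only controls a problem in which the constraint $\sigma\le1$ is replaced by the energy $\int\sigma^{1+2/(d-4)}$. The main work is to recover the constraint from this energy, whose exponent tends to one as $d$ grows. To do so we change the masses of the particles, weighting the optimal plan by a function of its pressure. Displacement convexity gives an inequality for each weight. We then average over a scale-invariant family of weights whose sum is constant. The number $3-8/d$ comes from a one-dimensional variational problem for the profile of the weight.

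### 1.4. Outline

We first recall the dual problem, describe its thickenings, and settle the case $d\le4$. Next, we prove the weighted inequality and deduce Theorem 1. The last section contains the applications to regularized costs and to unions of balls. Two elementary lemmas are proved in the appendices.

## 2. Semi-discrete partial transport and its thickenings

We write $|E|$ for the Lebesgue measure of a set $E$, and $t_+=\max(t,0)$, with the convention $t_+^0=\mathbf 1_{t>0}$. Integrals without a domain are taken over $\mathbb R^d$.

Let $\mu=\sum_{i=1}^N\alpha_i\delta_{y_i}$ with $\alpha_i\ge0$. We call a family of non-negative functions $(\sigma_i)$ *admissible* if $\int\sigma_i=\alpha_i$ for all $i$ and $\sum_i\sigma_i\le1$. Whether or not the points are distinct,

$$
\mathcal T(\mu)^2=\inf_{(\sigma_i)\text{ admissible}}\ \sum_{i=1}^N\int\|x-y_i\|^2\sigma_i(x)\,dx.\tag{2.1}
$$

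**Definition 2.** The configuration $y'\in(\mathbb R^d)^N$ is a *contraction* of $y$ if $\|y_i'-y_j'\|\le\|y_i-y_j\|$ for all $i,j$. We then set $\mu'=\sum_i\alpha_i\delta_{y_i'}$, and we mark with a prime the objects built from $y'$.

From now on the $y_i$ are pairwise distinct and $y'$ is a contraction of $y$. The $y_i'$ may coincide.

### 2.1. Kantorovich duality

For a potential $\psi\in\mathbb R^N$, set

$$
u_\psi(x)=\max_{1\le i\le N}\big(\psi_i-\|x-y_i\|^2\big).
$$

The *Laguerre cell* of $y_i$ is the set where the index $i$ achieves this maximum:

$$
\mathrm{Lag}_i(\psi)=\big\{x:\ 2\langle x,y_j-y_i\rangle\le\|y_j\|^2-\|y_i\|^2+\psi_i-\psi_j\ \text{ for all }j\big\}.\tag{2.2}
$$

These cells cover $\mathbb R^d$ and overlap in null sets. The *restricted cell* is $\mathrm{RLag}_i(\psi)=\mathrm{Lag}_i(\psi)\cap\{u_\psi>0\}$. For a real number $n\ge0$, we consider

$$
\mathcal K_n(\psi)=\sum_{i=1}^N\alpha_i\psi_i-\frac1{n+1}\int(u_\psi)_+^{n+1}.\tag{2.3}
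$$

The functional $\mathcal K_0$ is the dual functional of partial transport. Every admissible family satisfies $\sum_i\int(\psi_i-\|x-y_i\|^2)\sigma_i\le\int(u_\psi)_+$, and likewise for $y'$. Hence, for all $\psi$,

$$
\mathcal K_0(\psi)\le\mathcal T(\mu)^2,\qquad \mathcal K_0'(\psi)\le\mathcal T(\mu')^2.\tag{2.4}
$$

The next statement is standard (compare [9, 15]). We include the proof because our source has infinite mass.

**Proposition 3.** *Suppose that all $\alpha_i$ are positive. Then $\mathcal K_n$ has a maximizer, and every maximizer $\psi$ satisfies*

$$
\int_{\mathrm{Lag}_i(\psi)}(u_\psi)_+^n=\alpha_i\qquad\text{for all }i.\tag{2.5}
$$

*When $n=0$, we have moreover*

$$
\mathcal T(\mu)^2=\mathcal K_0(\psi)=\sum_{i=1}^N\int_{\mathrm{RLag}_i(\psi)}\|x-y_i\|^2dx.\tag{2.6}
$$

*Proof.* Let $M=\max_i(\psi_i)_+$. Keeping a single term in the maximum defining $u_\psi$, we get, for some $c>0$,

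$$
\mathcal K_n(\psi)\le\|\alpha\|_1M-\sum_i\alpha_i(-\psi_i)_+-c\,M^{n+1+d/2}.
$$

The continuous function $\mathcal K_n$ therefore tends to $-\infty$ at infinity and has a maximizer $\psi$.

Near $\psi$, the integrand in (2.3) is Lipschitz in the potential, uniformly in $x$, and vanishes outside a fixed bounded set. It is differentiable at $\psi$ for every $x$ outside finitely many hyperplanes and spheres. We may thus differentiate under the integral, which gives (2.5).

When $n=0$, equation (2.5) says that the family $(\mathbf 1_{\mathrm{RLag}_i(\psi)})$ is admissible. Its cost equals $\mathcal K_0(\psi)$, so (2.6) follows from (2.4). ∎

For a maximizer $\psi$ of $\mathcal K_0$, we call $\{u_\psi>0\}$ the *active region* of $\mu$ and $p=(u_\psi)_+$ the *pressure*.

### 2.2. Higher-dimensional interpretation

Let $k\ge1$ be an integer and identify $y_i$ with $(y_i,0)\in\mathbb R^d\times\mathbb R^k$. The union of the open balls of $\mathbb R^{d+k}$ with centers $y_i$ and radii $\sqrt{(\psi_i)_+}$ is the set $\{(x,w):\|w\|^2<u_\psi(x)\}$. If $\omega_k$ denotes the volume of the unit ball of $\mathbb R^k$, Fubini's theorem gives

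$$
\Big|\bigcup_iB^{d+k}\big(y_i,\sqrt{(\psi_i)_+}\big)\Big|=\omega_k\int(u_\psi)_+^{k/2}.\tag{2.7}
$$

The same computation, done cell by cell, shows that (2.5) with $n=k/2$ is the optimality condition for partial transport from the constant density $1/\omega_k$ on $\mathbb R^{d+k}$. The convex conjugate of $t\mapsto t_+^{n+1}/(n+1)$ is $a\mapsto\frac n{n+1}a^{1+1/n}$ on $[0,\infty)$. For $k=1$ this is the penalty $a^3/3$ of [9], where the thickening is further truncated to a strip.

Identity (2.7) also shows that the integral in $\mathcal K_{k/2}$ is itself a volume, in dimension $d+k+2$. This relation between dimensions that differ by two is the one behind the following theorem [7, Theorem 1].

**Theorem 4 (Bezdek–Connelly).** *Let $z'$ and $z$ be configurations of $N$ points in $\mathbb R^D\subset\mathbb R^{D+2}$. Suppose that a smooth motion in $\mathbb R^{D+2}$ takes $z'$ to $z$, with all pairwise distances non-decreasing. Then, for all radii $r_i\ge0$,*

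$$
\Big|\bigcup_iB^D(z_i',r_i)\Big|\le\Big|\bigcup_iB^D(z_i,r_i)\Big|.
$$

**Lemma 5.** *Let $n=\max(0,\frac d2-2)$. Then $\int(u'_\psi)_+^{n+1}\le\int(u_\psi)_+^{n+1}$ for every $\psi\in\mathbb R^N$.*

*Proof.* We use the classical motion in $\mathbb R^{2d}$ given in [7, Lemma 1]:

$$
z_i(t)=\Big(\frac{y_i+y_i'}2-\cos t\,\frac{y_i-y_i'}2,\ \ \sin t\,\frac{y_i-y_i'}2\Big),\qquad0\le t\le\pi.
$$

It takes $y'$ to $y$, and

$$
\|z_i(t)-z_j(t)\|^2=\frac{1+\cos t}2\|y_i'-y_j'\|^2+\frac{1-\cos t}2\|y_i-y_j\|^2
$$

is non-decreasing. The integer $k=2n+2=\max(2,d-2)$ satisfies $d+k+2\ge2d$. Theorem 4 thus applies with $D=d+k$, and we conclude by (2.7). ∎

### 2.3. The case of dimension at most four

**Proposition 6.** *If $d\le4$, then $\mathcal T(\mu)\le\mathcal T(\mu')$.*

*Proof.* Discard the indices of zero mass and let $\psi$ maximize $\mathcal K_0$. By (2.6), Lemma 5 and (2.4),

$$
\mathcal T(\mu)^2=\mathcal K_0(\psi)\le\mathcal K_0'(\psi)\le\mathcal T(\mu')^2.\qquad∎
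$$

**Remark 7.** Translations are contractions, which is why we take a translation-invariant source. For $\rho=\mathbf 1_{[0,1]}$, moving a mass $\frac12$ from $0$ to $\frac12$ lowers the squared cost from $\frac1{24}$ to $\frac1{96}$. Theorem 1 does extend to any source $\rho\le1$ which equals one on the active region of $\mu$, such as a room whose walls this region does not reach. Indeed, in that case $\mathcal T_\ge(\rho,\mu)=\mathcal T(\mu)$ and $\mathcal T_\ge(\rho,\mu')\ge\mathcal T(\mu')$.

## 3. A weighted inequality in dimension five and above

In this section $d\ge5$, $n=\frac d2-2>0$, and all $\alpha_i$ are positive. We fix a maximizer $\psi$ of $\mathcal K_0$, with pressure $p$ and cells $V_i=\mathrm{RLag}_i(\psi)$. The function $p$ is Lipschitz and compactly supported, and

$$
|V_i|=\alpha_i,\qquad\nabla p(x)=2(y_i-x)\quad\text{for a.e. }x\in V_i.\tag{3.1}
$$

We also fix an admissible family $(\sigma_i')$ of finite cost for $\mu'$, and we denote by

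$$
c_i'=\frac1{\alpha_i}\int\|x-y_i'\|^2\sigma_i'(x)\,dx
$$

the cost per unit mass of the $i$-th contracted particle. Our goal is to bound $\sum_ic_i'|V_i|$ from below in terms of $\mathcal T(\mu)^2=\frac14\int\|\nabla p\|^2$. We first do so with a weight.

**Theorem 8.** *Let $q:\mathbb R^d\to[0,\infty)$ be a Lipschitz function which vanishes outside the active region. Then*

$$
\sum_{i=1}^Nc_i'\int_{V_i}q^n\ \ge\ \frac14\int q^n\Big(2\langle\nabla q,\nabla p\rangle-\|\nabla q\|^2\Big).\tag{3.2}
$$

The choice $q=p$ gives $\sum_ic_i'\int_{V_i}p^n\ge\sum_i\int_{V_i}\|x-y_i\|^2p^n$. The comparison thus holds with constant one in every dimension once both sides are weighted by $p^n$.

### 3.1. Notations

We give the particles the new masses $\beta_i=\int_{V_i}q^n$ and let $I=\{i:\beta_i>0\}$. If $I$ is empty, then $q=0$ and there is nothing to prove. Otherwise $q$ vanishes almost everywhere outside $\bigcup_{i\in I}V_i$. Until the end of Section 3.2, sums run over $I$, and $\mathrm{Lag}_i^I$ denotes the Laguerre cells of the configuration $(y_i)_{i\in I}$. Note that $V_i\subset\mathrm{Lag}_i^I(\psi)$.

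Proposition 3, applied with the masses $\beta_i$ and the exponent $n$, provides $\varphi\in\mathbb R^I$ such that

$$
v(x)=\max_{i\in I}\big(\varphi_i-\|x-y_i\|^2\big)_+\qquad\text{satisfies}\qquad\int_{\mathrm{Lag}_i^I(\varphi)}v^n=\beta_i\quad(i\in I).
$$

The densities $q^n\mathbf 1_{V_i}$ and $v^n\mathbf 1_{\mathrm{Lag}_i^I(\varphi)}$ are bounded, compactly supported, and have the same mass. Let $S_i$ be the quadratic optimal transport map from the first to the second. Finally, we set

$$
m=1+\frac1n,\qquad\Delta=\frac n{n+1}\Big(\int v^{n+1}-\int q^{n+1}\Big).
$$

We will use Young's inequality in the form

$$
ab\le\frac n{n+1}\,a^m+\frac1{n+1}\,b_+^{n+1}\qquad(a\ge0,\ b\in\mathbb R).\tag{3.3}
$$

### 3.2. Proof of the theorem

The first lemma is the only step in which the contraction is used.

**Lemma 9.** *We have*

$$
\sum_i\beta_ic_i'\ \ge\ \Delta+\sum_i\int_{V_i}\|S_i(x)-y_i\|^2q(x)^n\,dx.
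$$

*Proof.* Let $v'(x)=\max_{i\in I}(\varphi_i-\|x-y_i'\|^2)_+$. Apply (3.3) with $a=\beta_i/\alpha_i$ and $b=\varphi_i-\|x-y_i'\|^2\le v'(x)$, integrate against $\sigma_i'$, and sum over $i$. Since $\sum_i\sigma_i'\le1$, we obtain

$$
\sum_i\beta_i(\varphi_i-c_i')\le\frac n{n+1}\sum_i\alpha_i\Big(\frac{\beta_i}{\alpha_i}\Big)^m+\frac1{n+1}\int(v')^{n+1}.
$$

As $|V_i|=\alpha_i$, the ratio $\beta_i/\alpha_i$ is the mean of $q^n$ on $V_i$. Jensen's inequality therefore gives $\alpha_i(\beta_i/\alpha_i)^m\le\int_{V_i}q^{n+1}$. Lemma 5, applied to the points indexed by $I$, gives $\int(v')^{n+1}\le\int v^{n+1}$. Hence

$$
\sum_i\beta_i(\varphi_i-c_i')\le\frac n{n+1}\int q^{n+1}+\frac1{n+1}\int v^{n+1}.\tag{3.4}
$$

On the other hand, $\varphi_i=v(z)+\|z-y_i\|^2$ at every $z\in\mathrm{Lag}_i^I(\varphi)$ such that $v(z)>0$. We integrate this identity against $v^n$ and use the definition of $S_i$ to get

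$$
\sum_i\beta_i\varphi_i=\int v^{n+1}+\sum_i\int_{V_i}\|S_i(x)-y_i\|^2q(x)^n\,dx.
$$

Subtracting (3.4) yields the claim. ∎

To bound $\Delta$ from below, we use McCann's displacement convexity theorem [17, Proposition 1.3 and Theorem 2.2], in the following form. Let $m>1$, let $\eta^0,\eta^1$ be bounded compactly supported densities of equal mass, and let $S$ be the quadratic optimal map from $\eta^0$ to $\eta^1$. For $0<t<1$, the measure $((1-t)\mathrm{Id}+tS)_\#\eta^0$ has a density $\eta^t$, and

$$
\int(\eta^t)^m\le(1-t)\int(\eta^0)^m+t\int(\eta^1)^m.\tag{3.5}
$$

The next lemma is a tangent inequality of the kind that underlies the HWI inequality of Otto and Villani [18]. It is taken along a generalized geodesic in the sense of [4, Section 9.2]. The interpolation of Laguerre cells in its proof appears in [6].

**Lemma 10.** *We have*

$$
\Delta\ \ge\ \sum_i\int_{V_i}\langle\nabla q(x),S_i(x)-x\rangle\,q(x)^n\,dx.
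$$

*Proof.* For $0<t<1$, let $\eta_i^t$ be the density of $((1-t)\mathrm{Id}+tS_i)_\#(q^n\mathbf 1_{V_i})$, and let $\eta^t=\sum_i\eta_i^t$.

For almost every $x\in V_i$ with $q(x)>0$, we have $x\in\mathrm{Lag}_i^I(\psi)$ and $S_i(x)\in\mathrm{Lag}_i^I(\varphi)$. The inequalities in (2.2) are jointly affine in the point and the potential. Thus $\eta_i^t$ is concentrated on $\mathrm{Lag}_i^I((1-t)\psi+t\varphi)$. These cells overlap in null sets, so (3.5), applied to each $i$, gives

$$
\int(\eta^t)^m=\sum_i\int(\eta_i^t)^m\le(1-t)\int q^{n+1}+t\int v^{n+1}.
$$

Combining this with (3.3) for $a=\eta^t(x)$ and $b=q(x)$, we find

$$
\int q\,\eta^t\le\int q^{n+1}+t\Delta.
$$

By definition of $\eta^t$, this reads

$$
\sum_i\int_{V_i}\frac{q\big(x+t(S_i(x)-x)\big)-q(x)}t\,q(x)^n\,dx\le\Delta.
$$

Since $q$ is Lipschitz, the difference quotients are bounded and converge almost everywhere as $t\to0$. We conclude by dominated convergence. ∎

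*Proof of Theorem 8.* By Lemmas 9 and 10,

$$
\sum_i\beta_ic_i'\ge\sum_i\int_{V_i}\Big(\langle\nabla q,S_i-x\rangle+\|S_i-y_i\|^2\Big)q^n\,dx.
$$

Completing the square, we can write the expression in parentheses as

$$
\langle\nabla q,y_i-x\rangle-\tfrac14\|\nabla q\|^2+\big\|S_i-y_i+\tfrac12\nabla q\big\|^2.
$$

We drop the last term and use $y_i-x=\frac12\nabla p$ on $V_i$. ∎

### 3.3. Removing the weight

We now add up the inequalities (3.2) over a family of weights with constant sum. The gradients of the weights produce an error term, as in the IMS localization formula for Schrödinger operators [20].

Call *profile* a non-zero Lipschitz function $Q:[0,\infty)\to[0,\infty)$ with compact support in $(0,\infty)$. Denoting its derivative by $\dot Q$, we set

$$
\mathcal A(Q)=\int_0^\infty Q^n\,\frac{ds}s,\qquad\mathcal B(Q)=\int_0^\infty Q^n\big(2\dot Q-\dot Q^2\big)\frac{ds}s.
$$

The following lemma is proved in Appendix A.

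**Lemma 11.** *For every $n>0$, the supremum of $\mathcal B(Q)/\mathcal A(Q)$ over all profiles equals $\big(3-\frac4{n+2}\big)^{-2}$.*

*Proof of Theorem 1.* Suppose first that $\mu$ has finite support, and set $y_i'=g(y_i)$. By Proposition 6 we may assume $d\ge5$.

Let $Q$ be a profile and let $\lambda>0$. The function $q=\lambda Q(p/\lambda)$ is Lipschitz and vanishes outside the active region. On $V_i$ we have $p(x)=\psi_i-\|x-y_i\|^2$, so the preimage under $p$ of a null subset of $(0,\infty)$ is null. Hence $\nabla q=\dot Q(p/\lambda)\nabla p$ almost everywhere in the active region. By (3.1), inequality (3.2) divided by $\lambda^n$ becomes

$$
\sum_{i=1}^Nc_i'\int_{V_i}Q^n\Big(\frac{p(x)}\lambda\Big)dx\ \ge\ \sum_{i=1}^N\int_{V_i}\big[Q^n(2\dot Q-\dot Q^2)\big]\Big(\frac{p(x)}\lambda\Big)\,\|x-y_i\|^2dx.\tag{3.6}
$$

If $h$ is bounded and measurable with compact support in $(0,\infty)$, then at every point of the active region

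$$
\int_0^\infty h\Big(\frac{p(x)}\lambda\Big)\frac{d\lambda}\lambda=\int_0^\infty h(s)\frac{ds}s.
$$

The same holds for $|h|$, which justifies the use of Fubini's theorem when we integrate (3.6) against $d\lambda/\lambda$. By (2.6), the result is

$$
\mathcal A(Q)\sum_{i=1}^N\alpha_ic_i'\ \ge\ \mathcal B(Q)\,\mathcal T(\mu)^2.
$$

We divide by $\mathcal A(Q)$, then take the supremum over $Q$ and the infimum over $(\sigma_i')$. Since $\frac4{n+2}=\frac8d$, Lemma 11 gives $\mathcal T(\mu)\le(3-\frac8d)\,\mathcal T(\mu')$.

Now let $\mu$ be general and $d$ arbitrary. Choose measures $\mu_j$ with the same mass as $\mu$, supported on finite subsets of $\operatorname{spt}\mu$, such that $W_2(\mu_j,\mu)\to0$. As $g$ is $1$-Lipschitz, $W_2(g_\#\mu_j,g_\#\mu)\le W_2(\mu_j,\mu)$. On measures of a given mass, $\mathcal T$ is the distance to a fixed set, hence is continuous for $W_2$. Inequality (1.2) therefore passes to the limit. ∎

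**Remark 12.** If the displacements $y_i-y_i'$ span a space of dimension $\ell$, the motion in Lemma 5 takes place in dimension $d+\ell$, and that lemma holds with $n=\max(0,\frac\ell2-2)$. The constant depends only on $n$, so $\kappa_d$ may be replaced by $\kappa_\ell$.

## 4. Regularized costs and unions of balls

### 4.1. Regularized costs

For a Borel function $f:[0,\infty)\to[0,+\infty]$ with $f(0)=0$, define

$$
\mathcal T_f(\mu)^2=\inf_\sigma\Big\{W_2(\sigma,\mu)^2+\int f(\sigma)\Big\},
$$

where $\sigma$ ranges over the densities with the same mass as $\mu$. The regularization of [9], with Lebesgue source, corresponds to $f(a)=\varepsilon^2a^3/3$ on $[0,1]$ and $f=+\infty$ elsewhere. All these costs can be compared at once, without any convexity assumption on $f$.

**Theorem 13.** *Let $\mu$ and $\mu'$ be as in Definition 2, and let $\sigma'$ be a density of the same mass with finite second moment. There exists a density $\sigma$ such that*

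$$
|\{\sigma>t\}|=|\{\sigma'>t\}|\ \text{ for all }t>0,\qquad W_2(\sigma,\mu)\le\kappa_d\,W_2(\sigma',\mu').
$$

*In particular, $\mathcal T_f(\mu)\le\kappa_d\,\mathcal T_f(\mu')$ for every $f$ as above.*

We apply Theorem 1 to each superlevel set of $\sigma'$. The resulting active regions fit together thanks to a known comparison principle [3, 13], whose semi-discrete form is proved in Appendix B. Indices of zero mass are discarded when defining an active region.

**Lemma 14.** *If $0\le\alpha_i\le\tilde\alpha_i$ for all $i$, then the active region of $\sum_i\alpha_i\delta_{y_i}$ is contained in that of $\sum_i\tilde\alpha_i\delta_{y_i}$, up to a null set.*

*Proof of Theorem 13.* An optimal plan between $\sigma'$ and $\mu'$ gives a decomposition $\sigma'=\sum_i\sigma_i'$ with $\sigma_i'\ge0$, $\int\sigma_i'=\alpha_i$ and $W_2(\sigma',\mu')^2=\sum_i\int\|x-y_i'\|^2\sigma_i'$. For $t>0$, set

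$$
\zeta_i^t=\frac{\sigma_i'}{\sigma'}\mathbf 1_{\{\sigma'>t\}},\qquad\alpha_i^t=\int\zeta_i^t,\qquad\mu^t=\sum_i\alpha_i^t\delta_{y_i}.
$$

The masses $\alpha_i^t$ are finite and non-increasing in $t$. The family $(\zeta_i^t)$ is admissible for them, and $\int_0^\infty\zeta_i^t\,dt=\sigma_i'$. Let $U^t$ be the active region of $\mu^t$. Then $|U^t|=\sum_i\alpha_i^t=|\{\sigma'>t\}|$, and Theorem 1 gives

$$
W_2(\mathbf 1_{U^t},\mu^t)^2=\mathcal T(\mu^t)^2\le\kappa_d^2\sum_i\int\|x-y_i'\|^2\zeta_i^t.\tag{4.1}
$$

Define $\sigma(x)=\sup\{s\in\mathbb Q_{>0}:x\in U^s\}$, with $\sup\emptyset=0$. The set $\{\sigma>t\}$ is the union of the $U^s$ over rational $s>t$. By Lemma 14, it is contained in $U^t$ up to a null set. Its measure is at least $\sup_{s>t}|\{\sigma'>s\}|=|U^t|$. It therefore coincides with $U^t$ up to a null set, which proves the first assertion.

We have $\sigma=\int_0^\infty\mathbf 1_{\{\sigma>t\}}dt$ and $\mu=\int_0^\infty\mu^t\,dt$. The function $W_2^2$ is jointly convex [21, Theorem 4.8] and homogeneous of degree one in the pair of measures. Integrating (4.1) in $t$ thus gives $W_2(\sigma,\mu)^2\le\kappa_d^2\,W_2(\sigma',\mu')^2$. The last assertion follows because $\int f(\sigma)=\int f(\sigma')\ge0$ and $\kappa_d\ge1$. ∎

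### 4.2. Unions of balls

We finally translate Theorem 1 back into a statement about volumes.

**Proposition 15.** *Fix $y$, $y'$ and $\kappa\ge1$. The following are equivalent.*

1. *For all masses $\alpha\in[0,\infty)^N$, we have $\mathcal T(\mu)\le\kappa\,\mathcal T(\mu')$.*
2. *For all radii $r_i\ge0$, we have*

$$
\kappa^2\,\Big|\bigcup_iB^{d+2}(y_i',r_i/\kappa)\Big|\le\Big|\bigcup_iB^{d+2}(y_i,r_i)\Big|.
$$

*Proof.* Put $\psi_i=r_i^2$. By (2.7) with $k=2$, the second assertion reads

$$
\int\max_i\big(\psi_i-\kappa^2\|x-y_i'\|^2\big)_+dx\le\int\max_i\big(\psi_i-\|x-y_i\|^2\big)_+dx.\tag{4.2}
$$

Whatever the masses, (4.2) is equivalent to $\mathcal K_0(\psi)\le\kappa^2\mathcal K_0'(\psi/\kappa^2)$, because the linear terms cancel.

Assume the first assertion and fix $\psi$. Partition $\{u'_{\psi/\kappa^2}>0\}$ into Borel sets $E_i$ on which the index $i$ achieves the maximum, and take $\alpha_i=|E_i|$. The family $(\mathbf 1_{E_i})$ is admissible, and its cost for $\mu'$ equals $\mathcal K_0'(\psi/\kappa^2)$. Hence

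$$
\mathcal K_0(\psi)\le\mathcal T(\mu)^2\le\kappa^2\,\mathcal T(\mu')^2\le\kappa^2\,\mathcal K_0'(\psi/\kappa^2).
$$

Conversely, assume the second assertion and fix $\alpha$. On the indices of positive mass, let $\psi$ maximize $\mathcal K_0$. Its components are positive, since the restricted cells are not empty. Extend it by zero to the other indices. Then

$$
\mathcal T(\mu)^2=\mathcal K_0(\psi)\le\kappa^2\,\mathcal K_0'(\psi/\kappa^2)\le\kappa^2\,\mathcal T(\mu')^2.\qquad∎
$$

**Corollary 16.** *Let $y'$ be a contraction of $y$ in $\mathbb R^d$, let $r>0$ and let $0<\tau<1/\kappa_d$. Then*

$$
\Big|\bigcup_iB^d(y_i',\tau r)\Big|\le\frac1{1-\kappa_d^2\tau^2}\,\Big|\bigcup_iB^d(y_i,r)\Big|.
$$

*Proof.* By Theorem 1 and Proposition 15, inequality (4.2) holds with $\kappa=\kappa_d$ and $\psi_i=r^2$. Its left integrand is at least $(1-\kappa_d^2\tau^2)r^2$ on the first union. Its right integrand is at most $r^2$ and vanishes outside the second union. ∎

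Since $\kappa_d<3$, the choice $\tau=1/5$ gives (1.3).

**Remark 17.** For $\kappa=1$, the second assertion of Proposition 15 is the Kneser–Poulsen inequality in $\mathbb R^{d+2}$. A contraction which lowers $\mathcal T$ would therefore disprove the conjecture for unequal radii. In the other direction, [5, Theorem 1.1] states that this inequality holds for at most $D+5$ balls of arbitrary radii in $\mathbb R^D$, $D\ge3$. Theorem 1 thus holds with constant one, in every dimension, when $\mu$ consists of at most $d+7$ Dirac masses.

## Appendix A. Proof of Lemma 11

Set $\gamma=\frac4{n+2}\in(0,2)$ and $\theta=\frac1{3-\gamma}$, so that

$$
\gamma(n+2)=4,\qquad\gamma(n+1)-1=\frac1\theta.\tag{A.1}
$$

**Upper bound.** For a profile $Q$, write $R(s)=Q(s)/s$ and $[h]=\int_0^\infty h\,Q^n\,\frac{ds}s$. The functions $Q^{n+1}/s$ and $Q^{n+2}/s^2$ are Lipschitz with compact support in $(0,\infty)$, so their derivatives have zero integral. This gives

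$$
[R]=(n+1)[\dot Q],\qquad2[R^2]=(n+2)[R\dot Q].
$$

By (A.1), it follows that $\gamma^2[R^2]=2\gamma[R\dot Q]$ and $2\theta[\dot Q]-2\theta\gamma[R]=-2[\dot Q]$. Expanding the square, we obtain

$$
\big[(\dot Q-\gamma R+\theta)^2\big]=[\dot Q^2]-2[\dot Q]+\theta^2[1]=\theta^2\mathcal A(Q)-\mathcal B(Q).\tag{A.2}
$$

In particular, $\mathcal B(Q)\le\theta^2\mathcal A(Q)$.

**A maximizing family.** On $(0,1]$, let

$$
Q_0(s)=\theta\int_s^1\Big(\frac st\Big)^\gamma dt,
$$

which solves $\dot Q_0-\gamma Q_0/s+\theta=0$ with $Q_0(1)=0$. Extend it by zero outside $(0,1]$. With $a=\min(1,\gamma)$, we have $(s/t)^\gamma\le s^a/t$ for $s\le t\le1$, hence

$$
0\le Q_0(s)\le\theta\,s^a\log(1/s)\qquad(0<s\le1).
$$

Since $a(n+2)=\min(n+2,4)>2$, the function $Q_0^{n+2}s^{-3}$ is integrable.

For small $\delta>0$, the function $Q_\delta=(Q_0-\delta)_+$ is a profile. On the set $\{Q_0>\delta\}$ it satisfies $\dot Q_\delta-\gamma Q_\delta/s+\theta=\gamma\delta/s$. Identity (A.2) therefore gives

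$$
\theta^2\mathcal A(Q_\delta)-\mathcal B(Q_\delta)=\gamma^2\int_{\{Q_0>\delta\}}\delta^2\,Q_\delta^n\,\frac{ds}{s^3}.
$$

The integrand is at most $Q_0^{n+2}s^{-3}$ and tends to zero pointwise, so the right-hand side tends to zero with $\delta$. Meanwhile $\mathcal A(Q_\delta)$ is positive and increases as $\delta$ decreases. Thus $\mathcal B(Q_\delta)/\mathcal A(Q_\delta)\to\theta^2$. ∎

## Appendix B. Proof of Lemma 14

Let $\psi$ and $\tilde\psi$ be optimal potentials for $\alpha$ and $\tilde\alpha$, with restricted cells $V_i$ and $\tilde V_i$. On indices of zero mass, we take the potential to be $-\infty$ and the cell to be empty. Let $J=\{i:\psi_i>\tilde\psi_i\}$.

If $i\in J$ and $x\in\tilde V_i$, then

$$
\psi_i-\|x-y_i\|^2>u_{\tilde\psi}(x)>0,
$$

whereas $\psi_j-\|x-y_j\|^2\le u_{\tilde\psi}(x)$ for every $j\notin J$. The maximum defining $u_\psi(x)$ is thus positive and achieved in $J$. This shows that

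$$
\bigcup_{i\in J}\tilde V_i\subset\bigcup_{i\in J}V_i.
$$

The first union has measure $\sum_{i\in J}\tilde\alpha_i$, which is at least the measure $\sum_{i\in J}\alpha_i$ of the second. The two unions therefore coincide up to a null set.

If $i\notin J$ and $x\in V_i$, then $u_{\tilde\psi}(x)\ge\psi_i-\|x-y_i\|^2>0$. Hence every cell $V_i$ is contained in $\{u_{\tilde\psi}>0\}$ up to a null set. ∎
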